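# The Optimal Cost of Equivariant Link Prediction on Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive link predictors are expensive, and much work seeks cheaper architectures with the same power. We prove unconditional limits on this search. They apply to permutation-equivariant networks with arbitrary functions, unbounded width and precision, and input-dependent pruning. Let the input have $n$ nodes and size $m$. First, below cost $m^{3/2}$ per source node, no architecture captures an equality-free classifier that separates more than conditional message passing does, although the latter costs only $O(m)$ per layer. Second, the higher-order Weisfeiler-Leman tests admit no polynomial speed-up. Matching the conditional or local test of order $k$ costs $n^{k-1-o(1)}m$ at every density, and matching the folklore test costs $n^{k+1-o(1)}$ even with $O(n)$ edges. Third, we determine the optimal cost exponent of every rule over knowledge graphs that can be captured at subquadratic cost. For smooth networks that score a rule by summing over its groundings, we determine the exponent of every rule over relations of any arity: it is the entropic width of the rule with its source variable removed.

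## 1 Introduction

A link predictor receives a knowledge graph and a source node $u$, and scores each node $v$ as the endpoint of a missing fact. Neural Bellman-Ford networks [26] do this by marking $u$ and then passing messages. Huang, Romero, Ceylan and Barceló [16] abstracted this design into *conditional message passing neural networks* (C-MPNNs) and characterized their distinguishing power by a Weisfeiler-Leman (WL) test.

Their paper closes with a claim and a problem. The claim is that C-MPNNs occupy a sweet spot between power and cost. The problem is to make higher-order networks cheaper without making them weaker, particularly for detecting substructures and for relations of higher arity. The same trade-off is the first open challenge in the survey of Morris et al. [24].

Comparing known architectures cannot settle either point, since a better architecture may not have been invented yet. One needs lower bounds against a class that includes future designs. The bounds must hold on sparse graphs, and they must allow a network to decide at run time which messages to send.

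We prove such bounds for equivariant computation graphs, charging only for the part of the computation that is active on the input. The results are the following.

- **Conditional message passing is optimal up to cost $m^{3/2}$.** Every equality-free classifier of cost $o(m^{3/2})$ is bounded by C-MPNNs with inverse relations, readout and joint edge types (Theorem 5.1). The threshold is sharp.
- **Higher-order networks have no polynomial speed-up.** The direct implementations of the conditional, local and folklore tests are optimal up to a factor $n^{o(1)}$, for every order and density (Theorem 5.2). In particular, the work of a C-MPNN cannot be shared among sources in the worst case.
- **We find the exact cost of all subquadratic rules.** We bound the cost of every rule set from both sides (Theorem 5.3). The exponents agree for all subquadratic rules over knowledge graphs and for all chordal rules of any arity (Corollary 5.4).
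- **For smooth scoring, we find the exact cost of all rules.** The exponent is the entropic width (Theorem 5.6).

## 2 Related work and motivation

Most expressiveness results fix an architecture and identify a matching test or logic [3, 14, 15, 16, 20]. Cheaper higher-order models have been obtained from local neighborhoods [22], restricted sets of tuples [23] and marked nodes [28]. Pruned propagation has been used to accelerate link prediction [27]. These works show what particular designs achieve at a given cost. Our question is what any design can achieve.

The closest lower-bound methods concern symmetric circuits. Anderson and Dawar [2] related such circuits to counting logic through *supports*, a notion also central to [4]. Dawar and Wilsenach [10] developed the arithmetic theory. Dawar, Pago and Seppelt [8] characterized polynomial orbit size by bounded treewidth. These results measure the whole circuit, or its orbits, in terms of the number of nodes. We need exact exponents in terms of the number of facts, for the active part of the circuit alone. Theorem 5.1 sharpens the support argument of [2, 10] in this direction. It also resembles the linear-or-quadratic dichotomy for relational algebra [19].

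The exponents themselves come from database theory. Submodular width and embeddings are due to Marx [21], and entropic width to Abo Khamis, Ngo and Suciu [1]; see [18] for related widths. Fan, Koutris and Zhao [12] and Bringmann and Gorbachev [5] obtained tight lower bounds for many patterns under fine-grained hypotheses. The current version of [5] notes that many of those hypotheses have since been refuted. We use only the combinatorial parts of these two papers. Entropic width is also known to govern tropical circuits [13], but those circuits are monotone and neural networks are not.

Our hard instances use the parity gadgets of Cai, Fürer and Immerman [6]. The defect is moved as in [9], guided by a bramble [25]. The new step is to place these gadgets over a sparse structure that has a second symmetry group. The gadget symmetries force the network to send a message that depends on many variables of the rule. The second group then forces it to send many copies of that message.

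## 3 Background

### 3.1 Knowledge graphs and rules

**Knowledge graphs.** Fix a finite set of relations. A *relational hypergraph* $G=(V,E)$ consists of nodes and facts $r(v_1,\dots,v_j)$. It is a *knowledge graph* if all arities are at most two. Unary facts represent node colors. The *size* of $G$ is $\|G\|=|V|+|E|$. A *classifier* assigns true or false to each triple $(G,u,v)$, invariantly under isomorphism. Logarithms are binary.

**Rules.** A *rule* $Q(x,y)$ is given by a finite set of atoms, its *body*. Here $x$ is the source variable, and the target variable $y\ne x$ occurs in the body. A *grounding at $(u,v)$* maps variables to nodes, with $x\mapsto u$ and $y\mapsto v$, so that every atom becomes a fact. A finite rule set classifies $(G,u,v)$ as true if some rule has a grounding at $(u,v)$.

A rule set is *minimal* if every homomorphism between its bodies that fixes $x$ and $y$ is an automorphism of a single body. Taking cores and deleting subsumed rules makes any rule set minimal.

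**Patterns.** The *pattern* $F_Q$ is the hypergraph on the set $X$ of variables other than $x$, with one hyperedge for each atom. We write $e$ both for an atom and for its set of variables in $X$. Two distinct variables are *adjacent* if they share a hyperedge.

### 3.2 Relational Weisfeiler-Leman tests

**Conditional and local tests.** For $k\ge2$, the test $\mathsf{rawl}_k$ colors pairs $(\bar u,v)$ with $\bar u\in V^{k-1}$:
$$c^{(0)}(\bar u,v)=\{i: u_i=v\},\qquad c^{(t+1)}(\bar u,v)=\big(c^{(t)}(\bar u,v),\{\!\{(c^{(t)}(\bar u,w),r): r(w,v)\in E\}\!\}\big).$$
For $k=2$, this is the test of [16] with a marked source. The local test $\mathsf{rwl}_k$ [3, 22] aggregates along every coordinate and refines $\mathsf{rawl}_k$. Adding inverse relations refines both tests.

**The folklore test.** The test $\mathsf{fwl}_k$ first colors each $k$-tuple $\bar v$ by its atomic type. Each round appends the multiset, over $w\in V$, of the lists $(c(\bar v[1\leftarrow w]),\dots,c(\bar v[k\leftarrow w]))$. After $t$ rounds, the color of $\bar v$ determines all counting-logic formulas in $\bar v$ with $k+1$ variables and quantifier rank $t$ [6].

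**Joint C-MPNNs.** Fix a source $u$ in a knowledge graph. Let $\mathrm{tp}(v)$ record the facts involving only $v$, and whether $v=u$. For $w\neq v$, let $\mathrm{tp}(v,w)$ record all facts between $v$ and $w$, with their directions. Put
$$\chi^{(0)}(v)=\mathrm{tp}(v),\qquad \chi^{(t+1)}(v)=\big(\chi^{(t)}(v),\{\!\{(\chi^{(t)}(w),\mathrm{tp}(v,w)):w\ne v\}\!\}\big).$$
The entries for non-neighbors can be recovered from a global readout. Hence $\chi$ is the test for C-MPNNs with readout and inverse relations, in which parallel facts are presented as one typed edge. We call these *joint C-MPNNs*. Two triples $(G,u,v)$ and $(G',u',v')$ are *conditionally equivalent* if $\chi^{(t)}(v)=\chi^{(t)}(v')$ for all $t$.

### 3.3 Width measures

For a set function $h$ on $X$, let $\|h\|=\max_e h(e)$. All suprema below are over functions with $\|h\|>0$.

**Entropic width.** Let $h(S)$ range over the joint entropies of finite random variables $(\xi_z)_{z\in X}$, and let $T$ range over tree decompositions of $F$. Then
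$$\mathrm{entw}(F)=\sup_h\ \min_T\ \max_{S\text{ a bag of }T}\ h(S)/\|h\|.$$
Allowing all polymatroids $h$ gives the submodular width $\mathrm{subw}(F)\ge\mathrm{entw}(F)$.

**Linear bramble width.** A function $h$ is *linear* if $h(S)=\operatorname{codim}\bigcap_{z\in S}W_z$ for subspaces $W_z$ of a finite vector space. A *bramble* $\mathcal B$ is a nonempty family of nonempty connected subsets of $X$, any two of which intersect or contain adjacent variables. Its *order* $\mathrm{ord}_h(\mathcal B)$ is the least value of $h(S)$ over sets $S$ that meet every member. We define
$$\mathrm{lbw}(F)=\sup_{h\text{ linear},\ \mathcal B}\ \mathrm{ord}_h(\mathcal B)/\|h\|.$$

## 4 Equivariant architectures

A *scaffold* is a relational hypergraph $K$ with a source $u$. Its *inputs* are the hypergraphs $G\subseteq K$ with the same nodes. A *network* over $(K,u)$ is a finite acyclic computation graph. Its units take values in an arbitrary set containing a symbol $\bot$, which means "not computed". There are three kinds of units.

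- Each fact of $K$ has an **input unit**. Its value is $1$ if the fact belongs to $G$, and $\bot$ otherwise.
- An **update unit** applies an arbitrary function to an ordered, possibly empty, list of predecessors.
- An **aggregation unit** has a set of predecessors. It applies an arbitrary function to the multiset of their values other than $\bot$.

Each node $v$ has a designated output unit $o_v$. We write $g[G]$ for the value of unit $g$ on input $G$.

The network is *equivariant* if $\mathrm{Aut}(K,u)$ acts on its units, preserving kinds, functions, and predecessor lists and sets. An automorphism $\pi$ must send the input unit of a fact $f$ to that of $\pi f$, and $o_v$ to $o_{\pi v}$. By induction,
$$(\pi g)[\pi G]=g[G].\tag{1}$$

A unit is *active* if its value is not $\bot$. A *message* is a wire from an active unit to an aggregation unit. The *cost* of a run is the number of active units plus the number of messages.

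An *architecture* assigns to every scaffold an equivariant network with polynomially many units. The degree of the polynomial is unrestricted. We write $\mathrm{cost}(n,m)$ for the largest cost of a run over a scaffold with at most $n$ nodes and size at most $m$, and put $\mathrm{cost}(m)=\mathrm{cost}(m,m)$.

An architecture *captures* a classifier if $o_v[G]$ is always the classifier's answer on $(G,u,v)$. The *exponent* of a task is the infimum of all $\alpha$ such that some architecture performs it with $\mathrm{cost}(m)=O(m^\alpha)$.

### 4.1 Design space

**Sparse computation.** Standard models ignore the scaffold. They have a unit for every potential message, and this unit is active only if the relevant facts are present. One layer thus costs $O(m)$ for a joint C-MPNN, $O(n^{k-1}m)$ for $\mathsf{rawl}_k$ or $\mathsf{rwl}_k$, and $O(n^{k+1})$ for $\mathsf{fwl}_k$. For architectures that ignore the scaffold, our lower bounds hold with $m$ bounding the size of the input itself.

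**Functions.** Width and precision are free, and the depth may grow with the graph. Any activation, aggregation, normalization, attention or readout is allowed. So are tensors of any fixed order.

**Pruning.** An update may return $\bot$. A network can therefore select nodes, edges or tuples using features it has computed, provided that it treats ties alike. Discarded candidates cost nothing.

**Preprocessing.** The wiring may depend on the scaffold in any equivariant way, free of charge. For example, it may use clusters or cycles of $K$. The network must then work on every subgraph of $K$. Without this requirement, preprocessing could simply compute the answer.

**Smooth scoring.** In a *smooth* architecture, each input unit carries a weight $\theta(f)\in[0,1]$. All values are real vectors, so every unit is active. Aggregation is summation, and each update function is $C^\infty$ near the argument it receives when $\theta=0$. The architecture *scores* a rule $Q$ if
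$$o_v=\sum_{\gamma}c_\gamma\prod_{e}\theta(\gamma(e)),$$
where $\gamma$ ranges over the groundings at $(u,v)$ in $K$. The constants $c_\gamma>0$ may be chosen by the architecture. This extends the path sums that motivate [26] to arbitrary rule bodies.

## 5 Characterizing the cost

### 5.1 Optimality of conditional message passing

Let $G[N]$ be obtained from $G$ by replacing each node other than the source by $N$ copies, which inherit facts in all combinations. A classifier is *duplication-invariant* if its answer on $(G,u,v)$ equals its answer on $G[N]$ at any copy of $v$, for all $N$. Classifiers defined without equality have this property. Examples are rule sets, equality-free first-order formulas, and equality-free Datalog programs with stratified negation.

**Theorem 5.1.** *Suppose that a duplication-invariant classifier over knowledge graphs is captured at cost $o(m^{3/2})$. Then it gives the same answer on any two conditionally equivalent triples.*

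The threshold is sharp. The rule "$y$ lies on a directed triangle" can be captured at cost $O(m^{3/2})$, because a graph has $O(m^{3/2})$ triangles. With an isolated source, this rule separates two triangles from a hexagon, which $\chi$ does not.

The proof shows that a single message depending on three nodes of $G[N]$ has $\Omega(N^3)$ symmetric copies. A cheap network therefore handles only two nodes at a time, and $\chi$ accounts for all such computations.

### 5.2 The cost of the Weisfeiler-Leman hierarchy

To exclude bounds that only reflect the size of the output, we ask for a single output value. An architecture *matches* $t$ rounds of a test if the following holds on scaffolds with an isolated source: $o_u$ differs on any two inputs whose multisets of round-$t$ colors differ.

**Theorem 5.2.** *Let $k\ge2$. The following hold even if matching is required only on undirected graphs with a single relation.*

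1. *Every architecture that matches five rounds of $\mathsf{rawl}_k$ has $\mathrm{cost}(n,m)\ge n^{k-1-o(1)}\,m$, uniformly for $n\le m\le n^2$.*
2. *Every architecture that matches four rounds of $\mathsf{fwl}_k$ has $\mathrm{cost}(n,n)\ge n^{k+1-o(1)}$.*

Item 1 also applies to $\mathsf{rwl}_k$ and to the variants with inverse relations. All the higher-order costs in Section 4.1 are therefore optimal up to a factor $n^{o(1)}$. For equivariant computation in the worst case, this answers the optimization problem of [16] negatively. Item 2 shows that sparsity gives the folklore test no polynomial saving.

The proof gives each of $k+1$ variables an address made of many short coordinates. Paths of length two compare the addresses one pair of coordinates at a time, which keeps the graph sparse. Some message must nevertheless depend on all coordinates at once.

### 5.3 The cost of a rule

**Theorem 5.3.** *Let $\mathcal Q$ be a nonempty minimal rule set over relations of any arity. The exponent $\alpha(\mathcal Q)$ of capturing it satisfies*
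$$\max_{Q\in\mathcal Q}\mathrm{lbw}(F_Q)\ \le\ \alpha(\mathcal Q)\ \le\ \max_{Q\in\mathcal Q}\mathrm{entw}(F_Q).$$

Write $\mathrm{subw}(\mathcal Q)=\max_{Q\in\mathcal Q}\mathrm{subw}(F_Q)$. Combining the theorem with the combinatorial results of [5, 12] gives exact exponents.

**Corollary 5.4.** *Let $\mathcal Q$ be as in Theorem 5.3.*

1. *Over knowledge graphs, $\min\{\alpha(\mathcal Q),2\}=\min\{\mathrm{subw}(\mathcal Q),2\}$. Every exponent below $2$ has the form $2-1/j$ for a positive integer $j$.*
2. *In any arity, if every pattern is chordal, then $\alpha(\mathcal Q)=\mathrm{subw}(\mathcal Q)$.*

For example, a pattern that is an $\ell$-cycle has exponent $2-1/\lceil \ell/2\rceil$. A pattern that is a $k$-clique, with $k\ge2$, has exponent $k/2$. At the bottom of the scale we recover conditional message passing.

**Corollary 5.5.** *For a nonempty minimal rule set $\mathcal Q$ over knowledge graphs, the following are equivalent: (i) $\alpha(\mathcal Q)<3/2$; (ii) the adjacency graph of every pattern is a forest; (iii) a joint C-MPNN of fixed depth captures $\mathcal Q$.*

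For smooth scoring, no restriction on the rule is needed.

**Theorem 5.6.** *For every rule $Q$ over relations of any arity, the exponent of scoring $Q$ by a smooth architecture is exactly $\mathrm{entw}(F_Q)$.*

Thus subtraction, attention and smooth activations give no polynomial advantage over sums and products on this task. The proof tracks one mixed derivative through the network and uses it to extract a tree decomposition.

## 6 Outlook and limitations

Within the equivariant model, the sweet spot suggested in [16] is now a theorem. Any rule set beyond joint C-MPNNs raises the exponent from $1$ to at least $3/2$. A polynomially cheaper variant of a higher-order test must lose distinguishing power.

We do not determine the exponent of every rule under arbitrary nonlinearities. Outside the cases of Corollary 5.4, the two sides of Theorem 5.3 may differ.

All our bounds concern the worst case, and they require the computation itself to be equivariant. They do not cover random node identifiers, tie-breaking by node index, or fast matrix multiplication. Nor do they cover pooling onto input-dependent clusters drawn from superpolynomially many candidates. The upper bounds measure the network and do not charge for constructing it. A polynomial improvement on our lower bounds must therefore use an operation outside the model or exploit special structure in the data.

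## A Proofs of technical statements

### A.1 Proof of Theorem 5.1

We use the following consequence of [11, Theorem 5.2B]. For every $s$ and every sufficiently large finite set $\Omega$, a subgroup of $\mathrm{Sym}(\Omega)$ of index less than $\binom{|\Omega|}{s}$ contains $\mathrm{Alt}(\Omega\setminus\sigma)$ for some $\sigma$ with $|\sigma|<s$.

**Setup.** Let $(G,u,v)$ and $(G',u',v')$ be conditionally equivalent. Color each node by the sequence $\chi=(\chi^{(t)})_t$. The two graphs have the same multiset of colors. We may therefore identify their node sets so that colors agree, $u=u'$ and $v=v'$. The one-node case is trivial, so assume there are at least two nodes. Since refinement stabilizes, the following holds across both graphs:

$(*)$ The color of $a$ determines $\mathrm{tp}(a)$ and the multiset $\{\!\{(\chi(w),\mathrm{tp}(a,w)):w\neq a\}\!\}$.

Give the nodes of $G[N]$ and $G'[N]$ their inherited colors. Then $(*)$ still holds. Indeed, each entry for a non-source node is repeated $N$ times. The other copies of $a$ contribute $N-1$ entries, which are determined by the color and loops of $a$.

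Let $K$ contain all possible facts on the common node set $\{u\}\cup\Omega$ of these two graphs. Then $\|K\|=O(N^2)$ and $\mathrm{Aut}(K,u)=\mathrm{Sym}(\Omega)$. Let $\mathcal H$ be the set of all images of the two colored graphs under $\mathrm{Sym}(\Omega)$. Consider the network over $K$, for large $N$.

**Supports.** The number of units is polynomial in $N$. So, for a constant $s$, every unit $g$ is fixed by $\mathrm{Alt}(\Omega\setminus\sigma)$ for some $\sigma$ with $|\sigma|<s$. For two such sets $\sigma,\sigma'$, the two alternating groups generate $\mathrm{Alt}(\Omega\setminus(\sigma\cap\sigma'))$. Hence there is a least such set $\sigma(g)$, and $\sigma(\pi g)=\pi\sigma(g)$.

For an input unit, $\sigma(g)$ consists of the non-source nodes of its fact. Also $\sigma(o_v)\subseteq\{v\}$. If $c$ is a predecessor of an update unit $g$, then $\sigma(c)\subseteq\sigma(g)$, because a permutation that fixes $g$ fixes its ordered list of predecessors.

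**Messages depend on at most two nodes.** Suppose that $(c,g)$ is a message on $G[N]$ or $G'[N]$, and that $\sigma(c)\cup\sigma(g)$ contains three distinct nodes. Permuting the copies of each node preserves the input, and by (1) it preserves the set of messages. The ordered triple has at least $N(N-1)(N-2)$ images under these permutations. One wire accounts for at most $(2s)^3$ triples. There are therefore $\Omega(N^3)$ messages, contrary to the cost bound. By (1), every message on every member of $\mathcal H$ thus satisfies $|\sigma(c)\cup\sigma(g)|\le2$.

**Induction.** Say that $H_1,H_2\in\mathcal H$ *agree* on $\sigma$ if they give the same colors to its nodes and the same types to its pairs. We claim that if $|\sigma(g)|\le2$ and $H_1,H_2$ agree on $\sigma(g)$, then $g[H_1]=g[H_2]$. We use induction on the depth of $g$.

The source has a color of its own. So, by $(*)$, agreement on $\sigma$ determines all facts on $\sigma\cup\{u\}$. This proves the claim for input units. For update units, it follows from $\sigma(c)\subseteq\sigma(g)$.

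Let $g$ be an aggregation unit, and put $\sigma=\sigma(g)$. Fix $j$ with $0\le j\le2-|\sigma|$, and consider the $j$-tuples of distinct nodes of $\Omega\setminus\sigma$. There is a bijection $\bar a\mapsto\bar a'$ of these tuples such that $(\sigma,\bar a)$ in $H_1$ has the same colors and types as $(\sigma,\bar a')$ in $H_2$. To construct it, choose the entries one at a time. Use equality of the color multisets when no node is yet fixed, and use $(*)$ when one node is.

Let $C(\bar a)$ be the set of predecessors $c$ for which $\sigma(c)\setminus\sigma$ is the set of entries of $\bar a$. Choose $\pi\in\mathrm{Alt}(\Omega\setminus\sigma)$ with $\pi\bar a=\bar a'$. Then $\pi$ fixes $g$ and maps $C(\bar a)$ onto $C(\bar a')$. Moreover, $\pi H_1$ and $H_2$ agree on $\sigma\cup\bar a'$. For $c\in C(\bar a)$, equation (1) and the inductive hypothesis give
$$c[H_1]=(\pi c)[\pi H_1]=(\pi c)[H_2].$$
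Summing over $\bar a$ counts each predecessor with $|\sigma(c)\setminus\sigma|=j$ exactly $j!$ times. These predecessors therefore have the same multiset of values on both inputs. Predecessors with larger $j$ are inactive on both inputs. This proves the claim.

Applying the claim to $o_v$, at a copy of $v$, shows that the classifier agrees on $G[N]$ and $G'[N]$. Duplication invariance completes the proof. ∎

### A.2 Supports and hard instances

The remaining lower bounds share one construction. Fix a body with pattern on $X$. Let $Z\subseteq\prod_{z\in X}D_z$ be finite and nonempty, where the sets $D_z$ are disjoint and $Z$ projects onto each of them. Write $Z_S$ for the projection of $Z$ to $S$, and put $D=\bigcup_z D_z$. Let a group $W$ act on each $D_z$ so that it preserves $Z$. Let $\Phi$ be a fixed finite set with $|\Phi|\ge5$.

The scaffold $K(Z,\Phi)$ has nodes $\{u\}\cup(D\times\Phi)$. For $d\in D_z$, both $d$ and the nodes $(d,a)$ have *sort* $z$. The source has sort $x$. For every atom $e$, every $\bar d\in Z_e$ and every $\bar a\in\Phi^e$, there is a fact $e(\bar d,\bar a)$. It is obtained by substituting $u$ for $x$ and $(d_z,a_z)$ for each $z\in e$.

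The scaffold has $O(\max_z|D_z|)$ nodes and size $O(\max_e|Z_e|)$. The sort map is a homomorphism from the scaffold to the body.

Two groups act on the scaffold. The group $W$ acts on first coordinates. The group $\Gamma=\prod_{d\in D}\Gamma_d$ acts on second coordinates, where $\Gamma_d=\mathrm{Alt}(\{d\}\times\Phi)$. For a unit $g$ of an equivariant network, define
$$\mathrm{supp}(g)=\{d\in D:\Gamma_d\text{ does not fix }g\}.$$
Let $S(g)$ be the set of sorts that occur in $\mathrm{supp}(g)$. The support of a wire is the union of the supports of its ends.

The following properties are immediate.

- An element of $\Gamma$ that is trivial over $\mathrm{supp}(g)$ fixes $g$.
- Elements of $\Gamma$ preserve supports, because each $\Gamma_d$ is normal. For $\pi\in W$, we have $\mathrm{supp}(\pi g)=\pi\,\mathrm{supp}(g)$.
- The input unit of $e(\bar d,\bar a)$ has support $\{d_z:z\in e\}$. The output unit at $(d,a)$ has support contained in $\{d\}$, and $o_u$ has empty support.
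- If $c$ is a predecessor of an update unit $g$, then $\mathrm{supp}(c)\subseteq\mathrm{supp}(g)$.

**Lemma A.1.** *Suppose that the network has $M\geq2$ units. Then $|\mathrm{supp}(g)|\le2\log M$ for every unit $g$. If the support of a unit or wire contains the entries of a tuple $\bar d\in\prod_{z\in S}D_z$, then the $W$-orbit of that unit or wire has size at least $|W\bar d|/(4\log M)^{|X|}$.*

*Proof.* Let $T=\mathrm{Alt}(\Phi)$, a nonabelian simple group. We show by induction on $j$ that if $T^j$ acts transitively on a set $O$ and no factor acts trivially, then $|O|\ge2^{j/2}$. The case $j=0$ is clear.

The orbits of the first factor $T_1$ form a system of blocks of equal size $b$, where $2\le b\le|T|$. Suppose that two further factors $T_2,T_3$ preserve every block, and fix a block $B$. Since $T_2\times T_3$ commutes with $T_1$, each of its elements that fixes a point of $B$ fixes all of $B$.

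The kernel of $T_2\times T_3$ on $B$ is a product of factors, so it is normal in $T^j$. By transitivity it acts trivially on $O$, and it is therefore trivial. Thus $T_2\times T_3$ acts freely on $B$. This gives $|T|^2\le b$, a contradiction.

It follows that at least $j-2$ and at most $j-1$ factors act nontrivially on the set of blocks. Their product is transitive on that set. By induction, $|O|\ge2\cdot2^{(j-2)/2}=2^{j/2}$.

Now take $O=\Gamma g$. By normality, the factors outside $\mathrm{supp}(g)$ act trivially on $O$. Since $|O|\le M$, the first assertion follows.

For the second assertion, every tuple of $W\bar d$ lies in the support of some member of the orbit. Each such support contains at most $(4\log M)^{|X|}$ of these tuples. ∎

Call a grounding *sorted* if it maps each variable $z$ to a node of sort $z$.

**Proposition A.2.** *Let $h$ be linear over a field with $q$ elements, and let $\mathcal B$ be a bramble of order $b>0$. For every $N\geq 1$, there is a scaffold $K(Z,\Phi)$ with $O(q^{N\max_z h(\{z\})})$ nodes and size $O(q^{N\|h\|})$, with inputs $A$ and $B_z$ for $z\in X$, such that:*

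1. *$A$ has a sorted grounding, and no $B_z$ has one.*
2. *Suppose that an equivariant network with $M$ units sends fewer than $q^{Nb}/(4\log M)^{|X|}$ messages on each of these inputs. Then for every unit $g$ with $h(S(g))<b$, there is a $z\in X$ with $g[A]=g[B_z]$.*

*Proof.* **The scaffold.** Take the $N$-th direct power $W$ of the space that represents $h$, with the corresponding subspaces $W_z$. Put $D_z=W/W_z$ and $Z=\{(w+W_z)_{z\in X}:w\in W\}$. Let $W$ act by translation.

Every tuple in $\prod_{z\in S}D_z$ has stabilizer $\bigcap_{z\in S}W_z$, whether or not it belongs to $Z_S$. Its orbit therefore has size $q^{Nh(S)}$. In particular $|Z_S|=q^{Nh(S)}$, which gives the size bounds.

Let $L$ consist of the unordered pairs of adjacent variables, together with three dummy elements. Put $\Phi=\mathbb F_2^L$.

**The inputs.** For $\delta\in\mathbb F_2^X$, let $G_\delta$ contain the facts $e(\bar d,\bar a)$ that satisfy
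$$a_z(zz')=a_{z'}(zz')\ \text{ for all distinct }z,z'\in e,\qquad \sum_{z'\text{ adjacent to }z}a_z(zz')=\delta_z\ \text{ for all }z\in e.$$
Let $A=G_0$. Let $B_z=G_\delta$, where $\delta$ is the indicator vector of $z$. All these inputs are invariant under $W$.

Any element of $Z$, with all $a_z=0$, gives a sorted grounding in $A$. Conversely, take a sorted grounding in $G_\delta$ and add the parity equations of all variables. Each adjacent pair contributes two equal bits, so $\sum_z\delta_z=0$. This proves item 1.

For adjacent $z,z'$, flip coordinate $zz'$ in every node of sort $z$ or $z'$. On each copy of $\Phi$ concerned, this is a product of $2^{|L|-1}$ transpositions. The flip therefore belongs to $\Gamma$, and it maps $B_z$ to $B_{z'}$. Composing flips gives:

$(**)$ For every path from $z$ to $z'$ in the pattern, some $\pi\in\Gamma$ maps $B_z$ to $B_{z'}$ and moves only nodes whose sorts lie on the path.

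**Cheap sets.** Call $S\subseteq X$ *cheap* if $h(S)<b$. A cheap set misses some member of $\mathcal B$. All the members it misses lie in one component of the pattern with $S$ deleted. Denote this component by $\beta(S)$. If $S\subseteq S'$ and $S'$ is cheap, then $S$ is cheap and $\beta(S')\subseteq\beta(S)$.

On each of our inputs, the set of messages is invariant under $W$. By Lemma A.1 and the assumption in item 2, every message $(c,g)$ has a cheap set of sorts $S(c)\cup S(g)$.

**Induction.** We show that if $S(g)$ is cheap, then $g[A]=g[B_z]$ for every $z\in\beta(S(g))$. We use induction on the depth of $g$.

If $g$ is the input unit of $e(\bar d,\bar a)$, then $z\notin e$. This fact is therefore subject to the same equations in $A$ and $B_z$.

If $g$ is an update unit, then every predecessor $c$ satisfies $S(c)\subseteq S(g)$. Hence $z\in\beta(S(c))$, and the inductive hypothesis applies.

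Let $g$ be an aggregation unit. For $S\supseteq S(g)$, let $C_S$ be the set of predecessors $c$ with $S(c)\cup S(g)=S$. If $S$ is not cheap, then every member of $C_S$ is inactive on both $A$ and $B_z$.

If $S$ is cheap, choose $z'\in\beta(S)\subseteq\beta(S(g))$. Join $z$ to $z'$ by a path inside $\beta(S(g))$, and take $\pi$ from $(**)$. The path avoids $S(g)$, so $\pi$ fixes $g$. Since $\pi$ preserves supports, it permutes $C_S$. For $c\in C_S$, we have $z'\in\beta(S)\subseteq\beta(S(\pi c))$. Equation (1) and the inductive hypothesis now give
$$c[B_z]=(\pi c)[B_{z'}]=(\pi c)[A].$$
Every set $C_S$ thus contributes the same multiset on both inputs, and $g[A]=g[B_z]$. ∎

### A.3 Proof of Theorem 5.2

We begin with item 1.

**The pattern.** Fix integers $t\ge2$ and $0\le s\le t$. Cover a set of $kt+s$ *coordinates* by sets $I_1,\dots,I_{k+1}$ of size $t$. Choose them pairwise disjoint, except that $|I_k\cap I_{k+1}|=t-s$.

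The pattern has variables $z_1,\dots,z_{k+1}$, and we say that $z_i$ *holds* the coordinates in $I_i$. Join $z_k$ to $z_{k+1}$. For every other pair $i<j$, and for all $a\in I_i$ and $a'\in I_j$, add a *connector* variable. It is adjacent to $z_i$ and $z_j$, and it holds $a$ and $a'$. Make every edge an atom with a binary relation of its own. The source variable occurs in no atom.

Let $h(S)$ count the coordinates held by members of $S$. This function is linear over $\mathbb F_2$: let $W_z$ consist of the vectors that vanish on the coordinates held by $z$. We have $h(\{z\})\le t$ and $\|h\|\le t+s+1$.

For each coordinate, the variables that hold it form a connected set. Any two of these sets share some $z_i$, or share a connector, or contain $z_k$ and $z_{k+1}$ respectively. They form a bramble of order $kt+s$. Let $K$, $A$ and the $B_z$ be given by Proposition A.2.

**Reduction to one relation.** Number the sorts in $X$ from $1$ to $|X|$, and put $\nu=|V(K)|+1$. For $G\subseteq K$, form an undirected graph $G^\circ$ as follows. Forget the relations and the directions. For each sort $i$, add a marker node adjacent to all nodes of sort $i$ and to $i\nu$ new leaves.

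This increases the number of nodes and the size of the scaffold by constant factors. Marker $i$ is the only node whose degree lies in $[i\nu,(i+1)\nu)$. So the property $\mathrm{sort}_i(v)$, meaning "$v$ is adjacent to marker $i$", is defined by a counting formula of depth two. The formula is the same for all inputs.

A marker satisfies none of these formulas, and a new leaf has no neighbor that satisfies one. Hence $G$ has a sorted grounding exactly when the pattern maps homomorphically to $G^\circ$ in a way that respects the formulas.

A network over $K^\circ$ yields a network over $K$. Feed each original edge from the input unit of its fact, and make the added edges constant. Automorphisms of $(K,u)$ preserve sorts, so they extend to $K^\circ$ by fixing the new nodes. The resulting network is therefore equivariant. Its cost on $G$ is at most twice the original cost on $G^\circ$.

**The test separates the inputs.** Fix $\bar u=(u_1,\dots,u_{k-1})$. Let $\mathrm{link}_{ij}(v;\varphi)$ express the following: for every connector between $z_i$ and $z_j$, the node $v$ has a neighbor of that connector's sort, which in turn has a neighbor satisfying $\varphi$.

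For $j\le k$, let $\psi_j(v)$ be the conjunction of three conditions:

- $v$ has sort $z_j$;
- $v=u_j$, if $j<k$;
- $\mathrm{link}_{ij}(v;\ \cdot=u_i)$ holds for all $i<j$.

Let $\psi(v)$ say that $v$ has sort $z_{k+1}$, has a neighbor satisfying $\psi_k$, and satisfies $\mathrm{link}_{i,k+1}(v;\psi_i)$ for all $i<k$.

Some pair $(\bar u,v)$ satisfies $\psi$ exactly when a sorted grounding exists. Every quantifier ranges over the neighbors of the current node. The formulas $\psi_j$ have depth at most three, and $\psi$ has depth at most five. So the round-five color of $(\bar u,v)$ determines $\psi$. It follows that five rounds of $\mathsf{rawl}_k$ separate $A^\circ$ from every $B_z^\circ$.

The output $o_u$ must therefore differ on $A$ and on every $B_z$. Its support is empty. By Proposition A.2, the cost is at least $2^{N(kt+s)}/N^{O(1)}$.

**Parameters.** Let $m=n^\mu$ with $1\le\mu\le2$, and choose $s=\lfloor t(\mu-1)\rfloor$. Let $N$ be maximal subject to $C2^{N(t+1)}\le n$, where $C$ is a sufficiently large constant depending on $k$ and $t$. Then $K^\circ$ has at most $n$ nodes, and its size is at most $n2^{Ns}\le m$. Up to polylogarithmic factors, the cost is at least $n$ to the power
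$$\frac{kt+s}{t+1}\ \ge\ k-1+\mu-\frac{k+2}{t+1}.$$
For each $t$, only finitely many values of $s$ occur, so the bound is uniform in $m$. Since $t$ is arbitrary, item 1 follows.

**The folklore test.** For item 2, take $s=t$ and replace the edge $z_kz_{k+1}$ by connectors as well. Then $\|h\|=t+1$, and the bramble has order $(k+1)t$.

Consider the formula stating that a $k$-tuple of values for $z_1,\dots,z_k$ extends to a sorted grounding. It quantifies $z_{k+1}$, then each connector separately, and then uses the sort formulas. Its quantifier rank is four. Each connector involves only two of the $z_i$, so $k+1\ge3$ variables suffice. Hence four rounds of $\mathsf{fwl}_k$ separate $A^\circ$ from every $B_z^\circ$.

With $N$ chosen as above, $\|K^\circ\|\le n$. The cost is at least $n^{(k+1)t/(t+1)}$, up to polylogarithmic factors. Again $t$ is arbitrary. ∎

### A.4 Proofs of Theorem 5.3 and its corollaries

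The upper bound is an equivariant version of the uniformization used in [21, 1, 13].

**Lemma A.3.** *Every rule $Q$ is scored by a smooth architecture of cost $m^{\mathrm{entw}(F_Q)}(\log m)^{O(1)}$. The architecture uses only sums, and products of boundedly many factors.*

*Proof.* Put $\omega=\mathrm{entw}(F_Q)\ge1$, and fix a scaffold $(K,u)$ of size $m$. Let $Y\subseteq V^X$ be a nonempty set of groundings with source $u$ that is invariant under $\mathrm{Aut}(K,u)$.

For $\gamma\in Y$ and $S\subseteq X$, let $\deg_S(\gamma)$ count the members of $Y$ that agree with $\gamma$ on $S$. Partition $Y$ by the vector $(\lfloor\log\deg_S(\gamma)\rfloor)_S$. The classes are invariant, and there are at most $\lambda=(1+|X|\log m)^{2^{|X|}}$ of them.

Let $Y'$ be a largest class, with vector $(j_S)_S$. Then $|Y'_S|\le|Y|/2^{j_S}$. Under the uniform distribution on $Y'$, each value on $S$ has probability at most $2^{j_S+1}\lambda/|Y|$. The entropy function $h$ of this distribution therefore satisfies
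$$h(S)\ge\log|Y'_S|-\log(2\lambda).$$
Also $\|h\|\le\log m$. By the definition of $\omega$, some tree decomposition satisfies $|Y'_S|\le2\lambda m^\omega$ for every bag $S$. This also holds if $\|h\|=0$, since then $|Y'|=1$. We may assume that there are at most $|X|$ bags.

Start with all groundings, and repeatedly remove such a class. Each step removes at least a $1/\lambda$ fraction of what remains. We obtain $O(\lambda\log m)$ invariant classes, each with its own decomposition.

For each class $Y'$, root its decomposition at a bag containing $y$, and assign each atom to one bag that contains it. For every bag $S$ and every tuple in $Y'_S$, create a product unit. Its factors are the weights of the assigned atoms and one sum for each child bag $S'$. That sum ranges over the units of $S'$ that agree with the tuple on $S\cap S'$. It is computed once for each tuple in $Y'_{S\cap S'}$.

Let $o_v$ sum the root units with $y\mapsto v$, over all classes. Every term in its expansion comes from a grounding at $(u,v)$. Every such grounding occurs at least once, through its own class. All index sets are invariant, so the network is equivariant. Its size is as claimed. ∎

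*Proof of Theorem 5.3.* For the upper bound, read $\bot$ as weight $0$, apply Lemma A.3 to each rule, and test whether some score is positive.

For the lower bound, fix $Q\in\mathcal Q$, a linear function $h$ and a bramble of order $b$. Reading the input already costs $\Omega(m)$, so we may assume that $b>\|h\|$. Take the inputs of Proposition A.2. Let $v$ be the image of $y$ under a sorted grounding in $A$. The rule set accepts $(A,u,v)$.

Suppose that some $Q'\in\mathcal Q$ has a grounding at $(u,v)$ in $B_z$. Composing it with the sort map gives a homomorphism from $Q'$ to $Q$ that fixes $x$ and $y$. By minimality, $Q'=Q$ and this homomorphism is an automorphism. Precomposing the grounding with its inverse gives a sorted grounding in $B_z$, which is impossible.

Thus $o_v[A]\ne o_v[B_z]$ for all $z$, although $h(S(o_v))\le h(\{y\})<b$. By Proposition A.2, the cost is at least $q^{Nb}/N^{O(1)}$ on a scaffold of size $O(q^{N\|h\|})$. Hence $\alpha(\mathcal Q)\ge b/\|h\|$. ∎

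*Proof of Corollary 5.4.* A *clique embedding* is a list $U_1,\dots,U_j$ of sets that form a bramble, with repetitions allowed. The *clique embedding power* $\mathrm{emb}(F)$ is the supremum of $j/\max_e|\{i:U_i\cap e\ne\emptyset\}|$ over such lists. We use two published combinatorial results.

- Chordal hypergraphs satisfy $\mathrm{emb}=\mathrm{subw}$ [12, Section 6].
- Let $F$ be a connected graph with at least one edge. If $\mathrm{subw}(F)<2$, then $\mathrm{emb}(F)=\mathrm{subw}(F)=2-1/j$ for a positive integer $j$. Otherwise, $F$ has a connected induced minor that either is $P(3,3,3)$ or has clique embedding power at least $2$ [5, Sections 5 and 6, and Appendix D]. Here $P(3,3,3)$ consists of three internally disjoint paths $a,p_i,p'_i,a'$, for $i=1,2,3$.

For a clique embedding, the function $h(S)=|\{i:U_i\cap S\neq\emptyset\}|$ is linear, as in Section A.3, and the bramble has order $j$. Hence $\mathrm{emb}\le\mathrm{lbw}$. This proves item 2.

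Next, $\mathrm{lbw}(F)\ge\mathrm{lbw}(F')$ for every connected induced minor $F'$ with an edge. To see this, give each vertex of a branch set the subspace of the corresponding vertex of $F'$. Give each deleted vertex the whole space. Replace each member of the bramble by the union of its branch sets. This preserves the order and, because the minor is induced, it preserves $\|h\|$.

Finally, $\mathrm{lbw}(P(3,3,3))\ge2$, by a linear construction in the spirit of the 3-XOR reduction of [17]. Use the space $\mathbb F_2^2\oplus\mathbb F_2^2$. Let $W_a$ be the kernel of the first projection. Let $W_{p_1},W_{p_2},W_{p_3}$ be the kernels of the three nonzero linear forms that factor through that projection. Treat $a'$ and the $p'_i$ in the same way, using the second projection. Every edge has rank $2$.

The sets $\{a,p_i,p_j\}$ and $\{a',p'_i,p'_j\}$, for $i\ne j$, form a bramble, since any two 2-element subsets of $\{1,2,3\}$ intersect. A set that meets all of them contains $a$ or two of the $p_i$. It also contains $a'$ or two of the $p'_i$. Its rank is therefore $4$.

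The submodular width of a pattern is the maximum over its components, and a single-vertex component has width $1$. Repeated hyperedges, and unary hyperedges inside an edge, do not affect the widths. So $\mathrm{lbw}(F)\ge\min\{\mathrm{subw}(F),2\}$ for every pattern over knowledge graphs. Item 1 now follows from Theorem 5.3. ∎

*Proof of Corollary 5.5.* A graph with a cycle has a triangle as an induced minor, and the triangle has clique embedding power at least $3/2$. So (i) implies (ii). Also (iii) implies (i), since a joint C-MPNN of fixed depth costs $O(m)$.

Assume (ii). Root each tree of a pattern, choosing $y$ as the root of its own tree. For a variable $z$, let $P_z$ be the set of nodes $v$ such that the atoms on the subtree of $z$ can be satisfied with $z\mapsto v$ and $x\mapsto u$.

Membership of $v$ in $P_z$ depends on $\mathrm{tp}(v)$, on the facts between $v$ and $u$, and on one condition for each child $z'$. The condition is that some $w\in P_{z'}$ satisfies, with $v$, all the atoms between $z$ and $z'$. Either $w=v$, in which case $\mathrm{tp}(v)$ decides this, or $w$ is a neighbor and $\mathrm{tp}(v,w)$ decides it.

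So one layer computes $P_z$ from the sets $P_{z'}$. A readout checks that the root sets of the other trees are nonempty. Taking the disjunction over the rules gives (iii). ∎

### A.5 Proof of Theorem 5.6

Lemma A.3 gives the upper bound. For the lower bound, fix $\varepsilon>0$. Choose a distribution with entropy function $h$ such that every tree decomposition has a bag $S$ with
$$h(S)\ge(\mathrm{entw}(F_Q)-\varepsilon)\,\|h\|.\tag{2}$$
By continuity, we may take its probabilities to be rational.

**The scaffold.** We use type classes, as in [7]. Let $N$ be a multiple of the common denominator of the probabilities. Let $Z$ be the set of sequences of $N$ outcomes whose empirical distribution is exactly the chosen one. We regard such a sequence as a tuple indexed by $X$, whose entry at $z$ is the sequence of values of $\xi_z$.

The group $W=\mathrm{Sym}(N)$ acts transitively on $Z$, and hence on every $Z_S$. By Stirling's formula, $|Z_S|=2^{Nh(S)-O(\log N)}$.

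Choose a prime $p\ge5$ that exceeds the number of atoms, and put $\Phi=\mathbb Z_p$. The scaffold $K(Z,\Phi)$ has size $O(2^{N\|h\|})$. Consider a smooth network that scores $Q$ on it, and fix $\bar d\in Z$.

**A formal input.** For a variable $z$ that occurs in $j$ atoms, assign to those atoms the charges $1,\dots,1,-(j-1)$ in $\mathbb Z_p$. Denote the charge of atom $e$ by $\kappa(e,z)$. The charges at $z$ sum to zero, but no nonempty proper subset of them does.

Let $\zeta=\exp(2\pi i/p)$. We work in the algebra $\mathbb C[t_e]/(t_e^2)$, which has one generator for each atom. Give the facts over $\bar d$ the weights
$$\theta\big(e(\bar d_e,\bar a)\big)=t_e\,\zeta^{\sum_{z\in e}\kappa(e,z)a_z},$$
and give all other facts weight $0$.

Evaluate each update function by its Taylor series at the argument it receives when $\theta=0$. Only finitely many terms contribute, because the generators are nilpotent. By the chain rule, the value of each unit is the Taylor series of the function it computes, evaluated at these weights. Equation (1) remains valid for this evaluation.

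For a nonempty set $U$ of atoms, let $g_U$ be the coefficient of $\prod_{e\in U}t_e$ in the value of $g$. Call $U$ *realized* if $g_U\neq0$ for some unit $g$.

**The set of all atoms is realized.** Consider the output at $v=(d_y,0)$. A grounding contributes to the coefficient of $\prod_e t_e$ only if it uses exactly one fact over $\bar d$ for each atom. Its composition with the sort map is then surjective on atoms, so it is an automorphism of the body. The grounding thus uses exactly one node $(d_z,a_z)$ of each sort $z\in X$.

Its phase is $\prod_z\zeta^{a_z\sum_{e\ni z}\kappa(e,z)}=1$, so it contributes $c_\gamma>0$. Such groundings exist. The coefficient is therefore positive.

**Boundaries lie in supports.** Let $\partial U$ be the set of variables in $X$ that occur both in an atom of $U$ and in an atom outside $U$. We claim that
$$g_U\ne0\ \text{ and }\ z\in\partial U\quad\Longrightarrow\quad d_z\in\mathrm{supp}(g).\tag{3}$$
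Suppose that $d_z\notin\mathrm{supp}(g)$. The rotation $a\mapsto a+1$ of $\{d_z\}\times\mathbb Z_p$ is an even permutation, so it fixes $g$. By (1), rotating the input leaves the value of $g$ unchanged.

On the other hand, this rotation replaces $t_e$ by $\zeta^{-\kappa(e,z)}t_e$ for every $e\ni z$. That substitution is an automorphism of the algebra, and it commutes with evaluation. It multiplies $g_U$ by $\zeta^{-\sum_{e\in U,\,e\ni z}\kappa(e,z)}$, which differs from $1$ because $z\in\partial U$. Hence $g_U=0$, which proves (3).

**Extracting a tree decomposition.** Let $U$ be realized, with $|U|\ge2$. Let $g$ be the first unit in a topological order with $g_U\ne0$. It is neither an input unit nor a sum, so it is an update unit.

The linear terms of its Taylor series contribute nothing to $g_U$, by the choice of $g$. Some higher term must therefore contribute. This gives a partition $U=U_1\sqcup\dots\sqcup U_j$, with $j\ge2$, in which each part is nonempty and is realized by a predecessor of $g$. By (3) and the inclusion of supports at update units,
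$$d_z\in\mathrm{supp}(g)\quad\text{for all }z\in\partial U_1\cup\dots\cup\partial U_j.$$

Start with the set of all atoms and split recursively in this way. The result is a rooted tree whose leaves are the atoms. Give the leaf $e$ the bag $e$. Give an internal node $U$ the bag $\bigcup_i\partial U_i$.

The tree edge above $U_i$ separates the leaves containing $z$ exactly when $z\in\partial U_i$. Hence the bags that contain $z$ form the smallest subtree connecting those leaves. We have constructed a tree decomposition. For each of its bags $S$, the entries of $\bar d_S$ lie in the support of a single unit. For a leaf, this is an input unit.

Choose a bag $S$ that satisfies (2). The orbit of $\bar d_S$ is $Z_S$. By Lemma A.1, the network has at least
$$|Z_S|/N^{O(1)}=2^{Nh(S)}/N^{O(1)}$$
units, all of which are active. The scaffold has size $O(2^{N\|h\|})$, so the exponent is at least $\mathrm{entw}(F_Q)-\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
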